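# A Short Proof of Asymptotic Normality for Modal Linear Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Modal linear regression estimates a linear conditional mode by maximizing a kernel-based objective function with bandwidth $h$. This article gives a short, self-contained proof of the main result of Yao & Li (2014): if $h\to0$ and $nh^5\to\infty$, the objective function has a local maximizer that converges at the rate $h^2+(nh^3)^{-1/2}$ and is asymptotically normal. It suffices to have a random sample, predictors with finite fourth moments, a negative definite curvature matrix and an error density whose derivatives up to order three are bounded near the mode, uniformly in the predictors. Existence, rate and limit law all follow from one identity for the gradient on a ball of radius $h$. We also correct the sign of the asymptotic bias, and we show by an example that the original conditions must be read with some uniformity in the predictors.

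*Key words:* asymptotic normality, kernel estimator, modal regression, mode

## 1. Introduction

Kernel estimation of a mode has a long history (see, for example, Parzen (1962), Eddy (1980) and Romano (1988)). Lee (1989) brought the idea into regression with a fixed bandwidth. Kemp & Santos Silva (2012) and Yao & Li (2014) let the bandwidth shrink and obtained asymptotic normality for skewed errors. Later work added dependent data, vector responses and higher-order kernels (Kemp *et al.*, 2020; Yamasaki & Tanaka, 2023).

The proofs known to us have two stages. The estimator is first shown to be consistent. The gradient is then expanded, and the sample Hessian is controlled at a random intermediate point. Yao & Li (2014) carry out both stages with third derivatives of the objective function. Kemp & Santos Silva (2012) treat the global maximizer over a compact set, and they require $nh^5/\log n\to\infty$ and more than five moments of the predictors. Their argument and conditions are summarized by Yamasaki & Tanaka (2020, Appendix A), who add the bias term.

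In this article, we prove theorems 2.2 and 2.3 of Yao & Li (2014) in one stage, with the bias sign corrected and with their smoothness condition taken uniformly in the predictors. The proof has the following features:

(i) It uses only the gradient of the objective function. There is no Hessian, no third derivative of the kernel and no preliminary consistency argument.

(ii) It keeps the original bandwidth condition $nh^5\to\infty$ and the original fourth moments. The error density need not be smooth away from its mode.

(iii) It applies to every stationary point within distance $h$ of the true coefficient.

(iv) The only limit theorem it quotes is Lyapunov's. The one maximal inequality that it needs is proved in full.

The general tools are classical. Splitting an estimating equation into its mean and an equicontinuous noise term goes back to Huber (1967); see also Pollard (1985). Eddy (1980) studied the kernel mode through a locally rescaled process. Symmetrization and chaining are standard (Dudley, 1967; van der Vaart & Wellner, 1996, Sections 2.2–2.3). What shortens the argument here is the choice of the ball of radius $h$, together with a Cauchy–Schwarz bound on increments that costs exactly four moments.

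Section 2 states the results, and Section 3 compares our conditions with the original ones. Section 4 contains a brief discussion. The technical conditions and the proofs are in the Appendix.

## 2. Modal linear regression

### 2.1. The model and the estimator

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,Y)$, where $x\in\mathbb R^p$ has first element 1. The model is $\mathrm{Mode}(Y\mid x)=x^T\beta_0$. Thus the conditional density $g(\cdot\mid x)$ of the error $\epsilon=Y-x^T\beta_0$ is largest at 0. The objective function is

$$
Q_h(\beta)=\frac1{nh}\sum_{i=1}^n\phi\left(\frac{y_i-x_i^T\beta}{h}\right),
$$

where $\phi$ is the standard normal density. As in Yao & Li (2014), put $\nu_2=\int t^2\phi^2(t)\,dt$ and

$$
J=\mathrm E\{g''(0\mid x)xx^T\},\qquad K=\mathrm E\{g'''(0\mid x)x\},\qquad L=\mathrm E\{g(0\mid x)xx^T\}.
$$

### 2.2. Asymptotic properties of $\hat\beta$

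Conditions (C1)–(C3) are listed in the Appendix. They hold in the above model if $J$ is negative definite, $\mathrm E\|x\|^4<\infty$, and $g,g',g'',g'''$ are bounded on a fixed neighbourhood of 0, uniformly in $x$. Write $a_n=h^2+(nh^3)^{-1/2}$.

**Theorem 2.1.** *Suppose that $h\to0$, $nh^5\to\infty$ and (C1)–(C3) hold. With probability tending to one, $Q_h$ has a local maximizer in the ball $\|\beta-\beta_0\|<h$. If $\hat\beta$ is any estimator that is a stationary point of $Q_h$ in this ball with probability tending to one, then*

$$
\|\hat\beta-\beta_0\|=O_p(a_n).
$$

**Theorem 2.2.** *Under the assumptions of theorem 2.1, every such $\hat\beta$ satisfies*

$$
\sqrt{nh^3}\left[\hat\beta-\beta_0+\frac{h^2}{2}J^{-1}\{K+o_p(1)\}\right]\xrightarrow{D}N\left(0,\ \nu_2J^{-1}LJ^{-1}\right).
$$

The bandwidth conditions say precisely that

$$
a_n/h=h+(nh^5)^{-1/2}\to0. \tag{1}
$$

Hence theorem 2.2 covers every local maximizer that has the rate $a_n$. The original existence result is also local: it is obtained by comparing $Q_h(\beta_0)$ with the values of $Q_h$ on a small sphere.

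The asymptotic bias is $-h^2J^{-1}K/2$. Yao & Li (2014) print the opposite sign, because a minus sign is lost when their equation (22) is solved. Their optimal bandwidth depends on the squared bias and is unaffected.

## 3. The regularity conditions

Conditions (A2) and (A3) of Yao & Li (2014) concern sample averages. For a random sample, they state that $J,K,L$ exist, that $J$ is negative definite and that $\mathrm E\|x\|^4<\infty$. Their condition (A1) requires $g'(0\mid x)=0$ and continuity of $g^{(v)}(\cdot\mid x)$ near 0 for $v=0,\ldots,3$. It does not say how the continuity may depend on $x$, although their formulae (19) average Taylor remainders over the predictors and so need some uniformity.

If the continuity is uniform in $x$, their conditions imply ours. Indeed, choose $\eta>0$ so that $|g^{(v)}(t\mid x)-g^{(v)}(0\mid x)|\le1$ for $|t|\le\eta$, all $x$ and $v\le3$. Because $g$ is a density, $g(0\mid x)\le1+1/(2\eta)$. For $v=1,2,3$, the mean value theorem gives a point of $[0,\eta]$ at which $|g^{(v)}|\le1/\eta$. Therefore, (C2) holds with the constant $B=2+1/\eta$.

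Without any uniformity, the original statement is false.

**Example 1.** Let $x=(1,z)^T$ with $z\sim U(0,1)$. Take a smooth non-increasing function $H$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$, and set

$$
g(t\mid x)=c(z)\phi(t)H(t/z),
$$

where $c(z)\in[1,2]$ is the normalizing constant. Each $g(\cdot\mid x)$ is smooth, has the unique mode 0 and satisfies $g^{(v)}(0\mid x)=c(z)\phi^{(v)}(0)$. Thus (A1) holds for each $x$, and (A2) and (A3) hold as well.

**Proposition 3.1.** *In Example 1, let $h\to0$ and $nh^5\to\infty$. With probability tending to one, $Q_h$ has no stationary point within distance $h$ of $\beta_0$. In particular, no local maximizer has the rate $a_n$.*

## 4. Summary and discussions

Under (C1)–(C3), the gradient of $Q_h$ on the ball of radius $h$ about $\beta_0$ equals $J(\beta-\beta_0)$ up to a uniform error $O_p(a_n)$. Because $a_n=o(h)$, the gradient points inwards on the boundary, and each of its zeros lies within $O_p(a_n)$ of the centre. Evaluating the error at the centre then gives the limit law. We make no claim about maximizers outside this ball.

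Some uniform bound is also needed in the original proof. Just before its equation (21), each value of $\phi'''$ at an intermediate point is replaced by its value at $\beta_0$ times $1+o_p(1)$. The sum in question is small only through cancellation, which termwise errors need not preserve. Lemma 2(b) below replaces that step.

The proofs of the theorems use the kernel only through the properties listed in and before (2). They therefore apply to any symmetric, continuously differentiable density $\phi$ for which $\phi'$ is bounded and absolutely continuous, $\int|t|^3|\phi'|<\infty$ and $\int(\phi'')^2<\infty$. One then replaces $K$ by $K\int t^2\phi$ and $\nu_2$ by $\int(\phi')^2$. This class includes the biweight kernel, which is optimal for the criterion of Yamasaki & Tanaka (2020) but lacks the three bounded derivatives assumed in their limit theorem.

## Appendix

We use the following conditions.

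(C1) The observations are independent and identically distributed, the first element of $x$ is 1, and $g(t\mid x)\le g(0\mid x)$ for all $t$ and $x$.

(C2) There are $\eta>0$ and a function $B$ with $\mathrm E\{B(x)\|x\|^4\}<\infty$ such that $g(\cdot\mid x)$ is three times differentiable on $[-\eta,\eta]$, with $|g^{(v)}(t\mid x)|\le B(x)$ there for $v=0,1,2,3$.

(C3) $J$ is negative definite.

Below, $C$ denotes constants that do not depend on $n,h,u$ or $r$. Let $\psi(t)=-\phi'(t)=t\phi(t)$. This function is odd, bounded and absolutely continuous, $(1+|t|)^3\psi$ is integrable, $\psi'$ is square integrable, and

$$
\int t\psi(t)\,dt=1,\qquad\int t^3\psi(t)\,dt=3,\qquad\int\psi^2(t)\,dt=\nu_2. \tag{2}
$$

Write $\beta=\beta_0+hu$, $e=\epsilon/h$ and $e_i=\epsilon_i/h$. The gradient of $Q_h$ at $\beta$ and its normalized fluctuation are

$$
S_n(u)=\frac1{nh^2}\sum_{i=1}^n\psi(e_i-x_i^Tu)\,x_i,\qquad Z_n(u)=\sqrt{nh^3}\,\{S_n(u)-\mathrm ES_n(u)\}.
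$$

All expectations are computed from the change of variables

$$
\mathrm E\{F(e-s)\mid x\}=h\int F(t)\,g\{h(t+s)\mid x\}\,dt. \tag{3}
$$

By (C1), the right side is at most $h\,g(0\mid x)\int F$ when $F\ge0$.

**Lemma 1.** *Under (C1) and (C2), $\mathrm ES_n(u)=hJu+h^2b_h(u)$, where $\|b_h(u)\|\le C$ for $\|u\|\le1$, and $b_h(u)\to K/2$ as $(h,u)\to(0,0)$.*

*Proof.* Since 0 is the mode, $g'(0\mid x)=0$. Define $\gamma$ by

$$
g(t\mid x)=g(0\mid x)+\tfrac12g''(0\mid x)t^2+\gamma(t,x)t^3,\qquad\gamma(0,x)=g'''(0\mid x)/6.
$$

By Taylor's theorem, $\gamma(\cdot,x)$ is continuous at 0, and $|\gamma(t,x)|\le CB(x)$ for $|t|\le\eta$. The same bound holds for $|t|>\eta$, because $0\le g(t\mid x)\le g(0\mid x)\le B(x)$.

Insert this expression in (3) with $F=\psi$ and $s=x^Tu$. As $\int\psi=0$ and $\int\psi(t)(t+s)^2dt=2s$, we obtain the stated formula with

$$
b_h(u)=\mathrm E\left[x\int\psi(t)\,(t+x^Tu)^3\,\gamma\{h(t+x^Tu),x\}\,dt\right].
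$$

Recall that $\|x\|\ge1$. For $\|u\|\le1$, the integrand, including the factor $x$, is therefore dominated by $CB(x)\|x\|^4(1+|t|)^3|\psi(t)|$. This gives the bound, and dominated convergence gives the limit $(K/6)\int t^3\psi=K/2$. □

**Lemma 2.** *Assume (C1), that each $g(\cdot\mid x)$ is continuous at 0, and that $\mathrm E\{g(0\mid x)\|x\|^4\}<\infty$. If $h\to0$ and $nh\to\infty$, then*

(a) $Z_n(0)\xrightarrow{D}N(0,\nu_2L)$;

(b) $\mathrm E\sup_{\|u\|\le r}\|Z_n(u)-Z_n(0)\|\le Cr$ *for every $r>0$.*

*In particular, $\sup_{\|u\|\le1}\|Z_n(u)\|=O_p(1)$.*

*Proof.* (a) We have $Z_n(0)=(nh)^{-1/2}\sum_i(\xi_i-\mathrm E\xi_i)$ with $\xi_i=\psi(e_i)x_i$. By (3) and dominated convergence,

$$
\mathrm E\xi_1=O(h),\qquad h^{-1}\mathrm E\xi_1\xi_1^T\to\nu_2L,\qquad\mathrm E\|\xi_1\|^4=O(h).
$$

Thus the covariance matrix tends to $\nu_2L$, and the sum of the fourth moments of the normalized terms is $O\{(nh)^{-1}\}\to0$. Lyapunov's theorem applies.

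(b) It is enough to treat one coordinate $j$. That coordinate of $Z_n(u)-Z_n(0)$ is $\sum_i\{f_i(u)-\mathrm Ef_i(u)\}$, where

$$
f_i(u)=(nh)^{-1/2}x_{ij}\{\psi(e_i-x_i^Tu)-\psi(e_i)\}.
$$

For $\|u\|,\|v\|\le r$, write each increment of $\psi$ as an integral of $\psi'$ over an interval of length at most $\|x_i\|\|u-v\|$. The Cauchy–Schwarz inequality gives

$$
\sum_i\{f_i(u)-f_i(v)\}^2\le W\|u-v\|,\qquad W=\frac1{nh}\sum_i\|x_i\|^3\int_{-r\|x_i\|}^{r\|x_i\|}\psi'(e_i-s)^2\,ds. \tag{4}
$$

By (3), $\mathrm EW\le2r\,\mathrm E\{g(0\mid x)\|x\|^4\}\int(\psi')^2\le Cr$.

Let $\sigma_i$ be independent random signs, independent of the data, and put $R(u)=\sum_i\sigma_if_i(u)$. Let $\tilde f_i$ be independent copies of the $f_i$. With all suprema over $\|u\|\le r$, Jensen's inequality and the symmetry of $f_i-\tilde f_i$ give

$$
\mathrm E\sup\Big|\sum_i(f_i-\mathrm Ef_i)\Big|\le\mathrm E\sup\Big|\sum_i\sigma_i(f_i-\tilde f_i)\Big|\le2\,\mathrm E\sup|R|.
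$$

Now condition on the data, and write $\mathrm E_\sigma$ for the expectation over the signs. Suppose that $T_1,\ldots,T_N$ are sums of the form $\sum_i\sigma_ic_i$, each with $\sum_ic_i^2\le A^2$. By Jensen's inequality and $\cosh t\le\exp(t^2/2)$, we have $\exp(\lambda\,\mathrm E_\sigma\max_l|T_l|)\le2N\exp(\lambda^2A^2/2)$ for all $\lambda>0$. Optimizing over $\lambda$ yields

$$
\mathrm E_\sigma\max_l|T_l|\le A\sqrt{2\log(2N)}. \tag{5}
$$

For $\|u\|<r$, obtain $u_k$ by rounding each coordinate of $u$ towards zero to a multiple of $2^{-k}r$. Then $u_0=0$, $\|u_k\|<r$ and $u_k\to u$. Since $R$ is continuous and $R(0)=0$,

$$
R(u)=\sum_{k\ge1}\{R(u_k)-R(u_{k-1})\}.
$$

The point $u_k$ takes at most $2^{p(k+1)}$ values and determines $u_{k-1}$, and $\|u_k-u_{k-1}\|\le\sqrt p\,2^{-k}r$. Hence (4) and (5) give

$$
\mathrm E_\sigma\sup|R|\le C\sum_{k\ge1}(k\,2^{-k}rW)^{1/2}\le C(rW)^{1/2}.
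$$

Taking expectations, $\mathrm E\sup|R|\le C(r\,\mathrm EW)^{1/2}\le Cr$. □

**Proof of theorems 2.1 and 2.2:** By lemma 1 and the definition of $Z_n$,

$$
S_n(u)=hJu+h^2b_h(u)+(nh^3)^{-1/2}Z_n(u). \tag{6}
$$

By the two lemmas, the last two terms are $O_p(a_n)$ uniformly in $\|u\|\le1$.

*Existence.* Let $\lambda_0>0$ be the smallest eigenvalue of $-J$. Uniformly on the sphere $\|u\|=1$,

$$
u^TS_n(u)\le-\lambda_0h+O_p(a_n).
$$

By (1), the right side is negative with probability tending to one. On that event, $Q_h$ has a negative outward derivative everywhere on the boundary of the ball $\|\beta-\beta_0\|\le h$. Its maximum over the ball is therefore attained in the interior, at a local maximizer.

*Rate.* Let $\hat\beta=\beta_0+h\hat u$ be as in theorem 2.1. With probability tending to one, $\|\hat u\|<1$ and $S_n(\hat u)=0$, so that (6) gives

$$
\hat\beta-\beta_0=-J^{-1}\left\{h^2b_h(\hat u)+(nh^3)^{-1/2}Z_n(\hat u)\right\}=O_p(a_n). \tag{7}
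$$

*Limit law.* By (7) and (1), $\hat u=o_p(1)$. Lemma 1 then gives $b_h(\hat u)=K/2+o_p(1)$. By lemma 2(b), for all $\delta,r>0$,

$$
P\{\|Z_n(\hat u)-Z_n(0)\|>\delta\}\le P(\|\hat u\|>r)+Cr/\delta.
$$

Letting $n\to\infty$ and then $r\to0$ shows that $Z_n(\hat u)=Z_n(0)+o_p(1)$. Substituting both facts in (7) and applying lemma 2(a) completes the proof. □

**Proof of proposition 3.1:** Let $h\le1$, $\|u\|\le1$ and $s=x^Tu$, so that $|s|\le2$. By (3) and integration by parts, the first coordinate of $\mathrm ES_n(u)$ is

$$
\mathrm E\int h^{-1}\phi(t/h-s)\,g'(t\mid x)\,dt,
$$

where

$$
g'(t\mid x)=c(z)\phi'(t)H(t/z)+c(z)\phi(t)z^{-1}H'(t/z).
$$

The first term of $g'$ is at most $|t|$ in absolute value, so it contributes $O(h)$.

The second term is non-positive and vanishes outside $[z,2z]$, and $\int z^{-1}H'(t/z)\,dt=-1$. On the event $z\le h$, which has probability $h$, we have $\phi(t)\ge\phi(2)$ and $\phi(t/h-s)\ge\phi(4)$ throughout $[z,2z]$. This term therefore contributes at most $-\phi(2)\phi(4)$.

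Lemma 2 applies because $x$ and $g(0\mid x)$ are bounded. Hence, uniformly in $\|u\|\le1$, the first coordinate of $S_n(u)$ is at most

$$
-\phi(2)\phi(4)+O(h)+O_p\{(nh^3)^{-1/2}\},
$$

which is negative with probability tending to one. The last assertion follows from (1). □
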